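# How Fast Can a Self-Similar Feedforward Graph Mix?

Claude

*Autonomous unpublished manuscript*

## Abstract

Vitvitskyi, Araújo, Lackenby and Veličković (2025) introduced the sparse, recursively built FS graphs, and proved that they mix towards their final node in $O(\log^2 n/\log\log n)$ steps. We determine the best mixing time available to a feedforward graph with $n$ nodes and in-degree at most $d$, under the stronger requirement that *every* node can serve as the sink. The answer is $\Theta(\ln n/\ln\ln d)$ for all $3\le d\le n$, and the leading constant tends to $1$ as $d$ grows. The upper bound comes from an explicit deterministic generator, and the lower bound applies to all feedforward graphs. In particular, in-degree $O(\log n)$ gives mixing time $(1+o(1))\ln n/\ln\ln\ln n$, and any unbounded in-degree budget suffices to mix asymptotically faster than the fully connected graph.

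## 1. Introduction

A causal sequence model passes information along a *feedforward* graph, whose edges run from earlier positions to later ones. Such a model usually makes a prediction at every position, so each node has to act as the sink for the input that precedes it.

Vitvitskyi et al. (2025) proposed to judge these graphs, in part, by their **mixing time**: the number of steps a random walker needs to arrive at the sink. They sought sparse graphs that are *self-similar*, meaning that they behave well whichever node is the sink. Their main theorem (Theorem 6.1) states that FS graphs have polylogarithmic mixing time, under an assumption on out-degrees. Its proof gives $O(\log^2 n/\log\log n)$ when the sink is the final node.

This leaves a basic question: *with a given in-degree budget, how fast can a graph mix towards all of its nodes?*

Let $\mu(n,d)$ be the least $t$ such that some $n$-node graph of in-degree at most $d$ has mixing time at most $t$ on each of its prefixes. We prove that

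$$\mu(n,d)=(1+o(1))\,\frac{\ln n}{\ln\ln d}\qquad\text{as } d\to\infty,\text{ uniformly in } n\ge d,$$

and that $\mu(n,d)=\Theta(\ln n)$ for fixed $d\ge3$. For sparse graphs the estimate is sharper still: the denominator is $\ln\ln d+o(1)$. Section 4 gives the lower bound, Sections 5 and 6 give the constructions, and Section 7 combines them.

## 2. Motivation

Large in-degrees have been linked to over-squashing (Barbero et al., 2024) and to dispersed attention (Veličković et al., 2024). This led Vitvitskyi et al. (2025) to compare graphs with equal in-degree budgets, using mixing time together with a second measure, minimax fidelity. Tjandra et al. (2026) later related the two notions, bounding normalised minimax fidelity by $8/3$ times the backward mixing time for graphs with a unique source and sink. We know of no earlier graph that mixes in sublogarithmic time on every prefix.

For one fixed sink the problem is easy. At most $d^t$ nodes can reach the sink in $t$ steps, and a $(d-1)$-ary tree matches the resulting bound of order $\ln n/\ln d$. Short *paths* to every node are also familiar, from skip lists (Pugh, 1990), small-world routing (Kleinberg, 2000) and logarithmically sparse attention (Li et al., 2019). Our walker, however, cannot choose its path. The sink influences it only by removing the edges that overshoot.

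The closest process we know of is the blind search of Dietzfelbinger et al. (2008). There, one step distribution is used at all positions, overshooting steps are wasted, and the optimal time is $\Theta(\log^2 n)$. That paper also records an observation of Feige which we use: geometrically growing weights favour the longest admissible step.

**Where do the ideas come from?** Filling blocks recursively is taken from the FS graph. We also view each step as one use of a channel with additive exponential noise, whose capacity was found by Verdú (1996). Our lower bound adapts the change-of-measure converses of information theory (see Polyanskiy et al., 2010). Our construction is modelled on posterior matching (Horstein, 1963; Shayevitz & Feder, 2011), and it controls in-degrees through the queueing recursion of Lindley (1952). The proofs below are self-contained.

## 3. Theoretical Foundations

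A **feedforward graph** $\mathcal G$ has nodes $\{0,\dots,n-1\}$ or $\{0,1,2,\dots\}$, and edges $(u,v)$ with $u\le v$. There are no weights or parallel edges. Every self-edge is present, and degrees count it. We write $x_+=\max(x,0)$. All implied constants are absolute.

**Prefixes.** The prefix $\mathcal G[m]$ is the subgraph induced on the first $m$ nodes. For a node $\tau$, the *$\tau$-walk* moves from $v\le\tau$ to a uniformly random out-neighbour of $v$ that is at most $\tau$. We call the corresponding edges *available*. This is the usual random walk on $\mathcal G[\tau+1]$. Let $T(v,\tau)=T_{\mathcal G}(v,\tau)$ be the time it takes to reach $\tau$ from $v$.

**Mixing Times.** After $t$ steps, the $L^1$ distance between the walker's law and the point mass at $\tau$ is $2\,\mathbb P(T(v,\tau)>t)$. We use the threshold $1/4$ of Vitvitskyi et al. (2025). Thus $t_{\rm mix}(\mathcal G[\tau+1])$ is the least $t$ with
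$$\mathbb P(T(v,\tau)>t)<1/8\qquad\text{for all } v\le\tau .$$
The averaged mixing time $t_{\rm avg}\le t_{\rm mix}$ (Espuny Díaz et al., 2024) asks for this only on average over $v\le\tau$. Our upper bounds concern $t_{\rm mix}$ and our general lower bound concerns $t_{\rm avg}$, so both hold for either notion.

**Self-Similarity.** To make every node a possible sink, we study
$$\mu(n,d)=\min_{\mathcal G}\ \max_{1\le m\le n}\ t_{\rm mix}(\mathcal G[m]),$$
where $\mathcal G$ ranges over $n$-node graphs of in-degree at most $d$. A finite value forces all the *line edges* $(v,v+1)$ to be present. In-degree $2$ therefore allows only the line graph, and we assume $d\ge3$. Every graph we construct contains all line edges. Throughout,
$$L=\ln d,\qquad \lambda=\ln\ln d .$$

The following lemma lets us analyse a graph one interval at a time.

**Lemma 3.1.** *Let $\mathcal G$ contain all line edges, and let $I$ be a finite interval of nodes, inducing the subgraph $\mathcal G_I$. Let $v\in I$, $\tau\ge v$ and $\tau'=\min(\tau,\max I)$. The $\tau$-walk from $v$ reaches $\tau$ or leaves $I$ in at most $\mathbb E\,T_{\mathcal G_I}(v,\tau')+2$ expected steps.*

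*Proof.* Conditioned on staying in $I$, a step of the $\tau$-walk is a step of the $\tau'$-walk in $\mathcal G_I$. So the two walks can be coupled to agree until the former leaves $I$. If it reaches $\tau'=\max I<\tau$, each further step leaves $I$ with probability at least $1/2$. ∎

## 4. Mixing Time: A Speed Limit

### 4.1. Fully Connected Graphs

Suppose that $k$ nodes remain, counting the walker's own. After one step the number remaining, $k'$, is uniform on $\{1,\dots,k\}$, and $\mathbb E\ln(k/k')=\ln k-(\ln k!)/k\le1$. Markov's inequality gives $\mathbb P(T(0,n-1)\le t)\le t/\ln n$. The fully connected graph therefore has mixing time at least $\frac78\ln n$.

### 4.2. General Graphs

Informally, a walker with $k$ available edges picks one of uniform rank $j\le k$. Hence $\ln j$ equals $\ln k$ minus a noise term that is roughly a standard exponential. The in-degree bound keeps $\ln k$ below about $L$ on average. Each step therefore reveals only about $\ln L$ nats about the location of the sink, while $\ln n$ nats are needed. Appendix A proves the following precise form.

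**Proposition 4.1.** *Let $\mathcal G$ have $n$ nodes and in-degree at most $d$. Suppose that an integer $t\ge1$ and a real $u>0$ satisfy*
$$t\ln(L+9)+u\sqrt t+u^2/2\le\ln n. \tag{1}$$
*Then the average of $\mathbb P(T(v,\tau)\le t)$ over all pairs $v\le\tau$ is at most $3e^{-u^2/2}+2/(n+1)$.*

**Theorem 4.2.** *Let $\mathcal G$ have $n$ nodes and in-degree at most $d$. If at least half of its prefixes have averaged mixing time at most $t$, where $t\ge1$ is an integer, then*
$$t\ \ge\ \frac{\ln n-3\sqrt{\ln n}-5}{\ln(\ln d+9)} .$$

*Proof.* These prefixes account for at least a quarter of all pairs $v\le\tau$, so the average in Proposition 4.1 is at least $7/32$. If (1) held with $u=3$, then $n\ge90$ and that average would be below $0.06$. Hence $t\ln(L+9)+3\sqrt t+5>\ln n$. This gives the claim when $t\le\ln n$, and the claim is trivial otherwise. ∎

## 5. Ladder Graphs: In-Degree Three

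Our first construction settles the case of bounded $d$. It also serves as a component of the general one.

Let $\mathcal H_0$ be a single node. The graph $\mathcal H_{k+1}$ lists, in order, a node $s$, two copies of $\mathcal H_k$, and two nodes $z,z'$. It has the edges of the two copies, all self-edges and line edges, and three more edges: from $s$ to the first node of the second copy, to $z$, and to $z'$.

Since $\mathcal H_k$ has at least $2^k$ nodes, we may define $\mathcal H(m)=\mathcal H_{\lceil\log_2m\rceil}[m]$. Let $\mathcal H_\infty$ consist of $\mathcal H_0,\mathcal H_1,\dots$ laid end to end and joined by line edges.

**Proposition 5.1.** *These graphs have in-degree at most $3$ and out-degree at most $5$. In both $\mathcal H(m)$ and $\mathcal H_\infty[m]$, we have $\mathbb E\,T(v,\tau)=O(\ln m)$ for all $v\le\tau$. In particular, $t_{\rm mix}(\mathcal H_\infty[m])=O(\ln m)$.*

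*Proof.* Each copy of $\mathcal H_k$ is entered only at its first node, by at most two edges. It is left only by the line edge at its last node. The degree bounds follow by induction.

Let $x_k$ be the expected time from the first node of $\mathcal H_k$ to its last. The walker stays at $s$ for $5/4$ steps on average, and then takes one of four edges. Hence
$$x_{k+1}=\tfrac54+\tfrac14\big[(2x_k+6)+(x_k+4)+2+0\big]=\tfrac{17}4+\tfrac34x_k,$$
and $x_k\le17$ for all $k$. So the walker spends at most $19$ expected steps in any copy contained in $[v,\tau]$. It spends at most $2$ expected steps at any single node before $\tau$.

Now take $v\le\tau$ in $\mathcal H_k$. At each depth of the recursion, at most two copies meet $[v,\tau]$ without being contained in it. Thus $[v,\tau]$ splits into $O(k+1)$ whole copies and single nodes, which gives $\mathbb E\,T(v,\tau)=O(k+1)$. An interval of $\mathcal H_\infty[m]$ meets only $\mathcal H_0,\dots,\mathcal H_k$ with $2^{k-1}\le m$, and at most two of them partially, so the same count applies. Markov's inequality gives the mixing time. ∎

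## 6. The Zoom Graph Generator

To go below logarithmic time, each step must shrink the distance to the sink by a large factor. Suppose that a node sends about $e^{\varepsilon j}$ edges to the $j$-th of a sequence of equally spaced destinations. Wherever the sink is, the walker then lands about $1/\varepsilon$ destinations short of it. We divide the spacing by $b$ and repeat. The next step sees about $b/\varepsilon$ destinations and uses a bundle of about $e^b$ edges, which suggests $b\approx\ln d$.

The difficulty is that the bundle size fluctuates, and exceeds $d$ on a constant fraction of the steps. We therefore spread large bundles over large groups of nodes, and let the groups shrink again during later steps. The logarithm of the group size then behaves like the workload of a stable queue.

In Sections 6.1–6.3 and Appendices B and C, we assume that $d\ge d_0$ for a sufficiently large absolute constant $d_0$.

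### 6.1. The Core

Set $\varepsilon=1/\lambda$ and
$$b=\lfloor(1-5\varepsilon)L\rfloor,\quad \Lambda=\lfloor(1-\varepsilon)L/\varepsilon\rfloor,\quad A=\lceil11L\lambda^3\rceil,\quad h=\lceil L\lambda^4\rceil,\quad c=\lceil L\rceil .$$
Define $w_0=\lceil L^5\rceil$ and $w_{a+1}=\lceil e^\varepsilon w_a\rceil$. Since $\sum_{i\ge1}e^{-\varepsilon i}\le\lambda\le w_0$, we have
$$w_{a+1}\ge e^\varepsilon w_a,\qquad w_0e^{\varepsilon a}\le w_a\le2w_0e^{\varepsilon a}. \tag{2}$$

The **core** consists of *cells* $(p,\ell,a)$ in lexicographic order, where $0\le p<b^h$, $0\le\ell<h+c$ and $0\le a\le A$. We call $\ell$ the *phase* and $a$ the *load*. The cell $(p,\ell,a)$ contains $w_a$ nodes.

The cells sharing a value of $p$ form *site* $p$. All sites have the same size $\sigma\le(h+c)(A+1)w_A$, so $\ln\sigma=O(L\lambda^2)$. We put a copy of $\mathcal H(\sigma)$ on each site, and join consecutive sites by line edges.

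The remaining edges are called *links*. Put $s_\ell=b^{h-1-\ell}$ for $\ell<h$, and $s_\ell=0$ otherwise. Phases $\ell<h$ use every *index* $j\ge0$, while phases $\ell\ge h$ use only $j=0$. For each such $j$, every node of $(p,\ell,a)$ has $w_j$ links into the cell
$$\big(\,p+2+js_\ell,\ \ (\ell+1)\bmod(h+c),\ \ a'\,\big),\qquad a'=(a-\Lambda)_++j, \tag{3}$$
provided that this cell exists. The $i$-th node of the source cell is joined to the nodes numbered $iw_j,\dots,iw_j+w_j-1$ modulo $w_{a'}$. These are distinct because $a'\ge j$.

**Proposition 6.1.** *The core has in-degree at most $d/L^2$. For all of its nodes $v\le\tau$,*
$$\mathbb E\,(T(0,\tau)-h)_+=O(L\lambda^2),\qquad \mathbb E\,T(v,\tau)=O(h).$$

Since $L\lambda^2\le h/\lambda^2$, the walker finds one of $b^h$ sites in barely more than $h$ steps. The proof is in Appendix B.

### 6.2. The Seed

A walker whose sink lies far beyond the core should be able to pass through quickly. Let $N=b^h\sigma$ be the size of the core, so that $\ln N=O(L\lambda^5)$. Put $\kappa=\lceil\sqrt d\,\rceil$ and $f=\lceil2\ln N/\ln\kappa\rceil=O(\lambda^5)$.

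The **seed** $\mathcal K$ is the core followed by layers $F_f,F_{f-1},\dots,F_0$, where $F_i$ is a copy of $\mathcal H(\kappa^i)$. We add the following edges, and then any missing line edges.

- Each core node has $N$ edges into $F_f$, with no endpoint used twice. This is possible because $\kappa^f\ge N^2$.
- For $i\ge1$, each node of $F_i$ has an edge to one *parent* in $F_{i-1}$, and each parent is used $\kappa$ times.

Let $\omega$ be the last node of $\mathcal K$.

**Proposition 6.2.** *The seed has in-degree at most $d/L^2$, and:*

1. $\mathbb E\,(T_{\mathcal K}(0,y)-h)_+=O(L\lambda^2)$ *for every core node $y$;*
2. $\mathbb E\,T_{\mathcal K}(x,\omega)=O(\lambda^5)$ *for every $x$;*
3. $\mathbb E\,T_{\mathcal K}(x,y)=O(L\lambda^5)$ *for all $x\le y$.*

*Proof.* The new nodes have in-degree at most $\kappa+3$. The core is a prefix of $\mathcal K$, so Proposition 6.1 gives the rest of the degree bound, item 1, and item 3 when $y$ is in the core.

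When the sink is $\omega$, each step in the core leaves it with probability at least $1/2$. Each step in a layer $F_i$ with $i\ge1$ leaves it with probability at least $1/6$. Thus $\mathbb E\,T_{\mathcal K}(x,\omega)\le6f+2$, which is item 2.

Finally, let $y\in F_i$. By Lemma 3.1, the walker spends $O(h)$ expected steps in the core. It spends at most $6$ in each layer $F_{i'}$ with $i'\ge i+2$, where all parent edges are available. By Lemma 3.1 and Proposition 5.1, it spends $O(f\ln\kappa)=O(L\lambda^5)$ in each of the at most two remaining layers. ∎

### 6.3. The Recursion

Let $M=\lceil L\rceil$, and let $\mathcal G_0$ be a single node. To form $\mathcal G_{k+1}$, replace each node $x$ of $\mathcal K$ by a *block* $B_x$ with three consecutive parts:

- a *gate*, which is a copy of $\mathcal H(M)$;
- an *interior*, which is a copy of $\mathcal G_k$ if $x$ is a core node, and a single node otherwise;
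- a single *exit* node.

Add all self-edges and line edges. For every edge $(x,y)$ of $\mathcal K$ with $x<y$, join each gate or exit node of $B_x$ to each gate node of $B_y$.

Gate nodes have in-degree at most $(M+1)d/L^2+3\le d$. Exit nodes and first nodes of interiors have in-degree $2$, and other nodes keep their in-degree. So every $\mathcal G_k$ has in-degree at most $d$.

The **zoom graph** $\mathcal Z_d$ consists of $\mathcal G_0,\mathcal G_1,\dots$ laid end to end and joined by line edges.

### 6.4. Analysing the Mixing Time of the Zoom Graph

For $3\le d<d_0$, we set $\mathcal Z_d=\mathcal H_\infty$. In all cases, $\mathcal Z_d$ is a single infinite graph that does not depend on the input length.

Informally, the walker first climbs out of the blocks containing its starting point, which is fast because of the layers $F_i$. It then hops between gates as it would between nodes of $\mathcal K$. It rarely enters an interior until it reaches the block of the sink, where no hop is available. Each level of this descent takes about $h$ steps and narrows the search by a factor of at least $b^h$.

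**Theorem 6.3.** *There is an absolute constant $C$ such that, for every $d\ge3$, the graph $\mathcal Z_d$ has in-degree at most $d$ and, for every $n\ge1$,*
$$t_{\rm mix}(\mathcal Z_d[n])\ \le\ \Big(1+\frac{C}{(\ln\ln d)^2}\Big)\frac{\ln n}{\ln\ln d}\ +\ C\,(\ln d)(\ln\ln d)^5 .$$

The proof is in Appendix C.

## 7. Results

Theorems 4.2 and 6.3 together determine the optimal mixing time.

**Theorem 7.1.** *Let $3\le d\le n$.*

1. *We have $\mu(n,d)=\Theta(\ln n/\ln\ln d)$.*
2. *As $d\to\infty$, we have $\mu(n,d)=(1+o(1))\ln n/\ln\ln d$, uniformly in $n$.*
3. *If $d$ is sufficiently large and $\ln d\le\ln n/(\ln\ln n)^8$, then*
$$\mu(n,d)=\frac{\ln n}{\ln\ln d+O(1/\ln\ln d)} .$$

*The same statements hold when $\mu$ is defined using $t_{\rm avg}$.*

*Proof.* For large $d\le n$, Theorem 4.2 gives $\mu(n,d)\ge(1-O(\lambda^{-2}))\ln n/\lambda$, because $\ln n\ge L$ and $\ln(L+9)\le\lambda+9/L$.

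Under the hypothesis of item 3, we have $L\lambda^8\le\ln n$. Theorem 6.3 then gives $\mu(n,d)\le(1+O(\lambda^{-2}))\ln n/\lambda$, which proves item 3.

If that hypothesis fails, use the smaller budget $d'=\lfloor\exp(\ln n/(\ln\ln n)^8)\rfloor$. Then $\mu(n,d)\le\mu(n,d')$, and $\ln\ln d'=(1-o(1))\ln\ln n\ge(1-o(1))\lambda$. Applying item 3 to $d'$ proves item 2.

Item 1 follows from item 2 for large $d$. For bounded $d$, it follows from Proposition 5.1, Theorem 4.2 and the bound $\mu\ge1$. ∎

Item 3 says that, in an optimal sparse graph, the length that can be served grows by a factor of $(1+o(1))\ln d$ per step on average. The table compares several budgets.

| Graph | In-degree | Sinks covered | Mixing time |
|---|---|---|---|
| FS (Vitvitskyi et al., 2025) | sparse | final node | $O(\log^2n/\log\log n)$ |
| Fully connected | $n$ | all | $\Theta(\log n)$ |
| Ladder | $3$ | all | $\Theta(\log n)$ |
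| Zoom | $\Theta(\log n)$ | all | $(1+o(1))\ln n/\ln\ln\ln n$ |
| Best possible (attained by zoom graphs) | unrestricted | all | $(1+o(1))\ln n/\ln\ln n$ |

## 8. Conclusions

A single sink can be served in time of order $\ln n/\ln d$. We have shown that serving every sink takes time of order $\ln n/\ln\ln d$, and we have found the leading constant for growing $d$.

Like the theorem they strengthen, our results concern mixing time alone, and we make no claim about fidelity or trained models. The zoom graphs are an asymptotic construction with a very large seed, whereas the ladder graphs have small constants. The leading constant for each fixed $d$ remains open.

## References

Barbero, F., et al. Transformers need glasses! Information over-squashing in language tasks. arXiv:2406.04267, 2024.

Dietzfelbinger, M., Rowe, J. E., Wegener, I., and Woelfel, P. Tight bounds for blind search on the integers. *STACS*, 2008. arXiv:0802.2852.

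Espuny Díaz, A., Morris, P., Perarnau, G., and Serra, O. Speeding up random walk mixing by starting from a uniform vertex. *Electronic Journal of Probability*, 29, 2024.

Horstein, M. Sequential transmission using noiseless feedback. *IEEE Transactions on Information Theory*, 9(3), 1963.

Kleinberg, J. The small-world phenomenon: An algorithmic perspective. *STOC*, 2000.

Li, S., et al. Enhancing the locality and breaking the memory bottleneck of Transformer on time series forecasting. *NeurIPS*, 2019.

Lindley, D. V. The theory of queues with a single server. *Proceedings of the Cambridge Philosophical Society*, 48(2), 1952.

Polyanskiy, Y., Poor, H. V., and Verdú, S. Channel coding rate in the finite blocklength regime. *IEEE Transactions on Information Theory*, 56(5), 2010.

Pugh, W. Skip lists: A probabilistic alternative to balanced trees. *Communications of the ACM*, 33(6), 1990.

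Shayevitz, O. and Feder, M. Optimal feedback communication via posterior matching. *IEEE Transactions on Information Theory*, 57(3), 2011.

Tjandra, B. A., Wigderson, A., Araújo, J. M., Vitvitskyi, O., Barbero, F., and Veličković, P. Feedforward mixing is as sharp as it is slow in reverse. *ICML*, 2026. icml.cc/virtual/2026/68354.

Veličković, P., Perivolaropoulos, C., Barbero, F., and Pascanu, R. softmax is not enough (for sharp out-of-distribution). arXiv:2410.01104, 2024.

Verdú, S. The exponential distribution in information theory. *Problems of Information Transmission*, 32(1), 1996.

Vitvitskyi, A., Araújo, J. G. M., Lackenby, M., and Veličković, P. What makes a good feedforward computational graph? *ICML*, PMLR 267:61635–61651, 2025. arXiv:2502.06751.

## A. Proof of Proposition 4.1

**A reference distribution on ranks.** Let $\alpha=1+1/L\in(1,2)$. Put $g(1)=1/e$ and $g(j)=j-1$ for $j\ge2$. Then
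$$Z:=\sum_{j\ge1}g(j)^{-\alpha}=e^\alpha+\zeta(\alpha)\le e^2+1+L\le L+9,$$
and $q(j)=g(j)^{-\alpha}/Z$ is a probability distribution.

Let $j$ be uniform on $\{1,\dots,k\}$, and let $\theta>0$. Using $g(j)\le k$, $\alpha\ge1$ and $e^{-\theta}\le1/(1+\theta)=\int_0^1x^\theta dx$, we obtain
$$\mathbb E\Big(\frac{g(j)}k\Big)^{\alpha\theta}\le\frac{e^{-\theta}+\sum_{i=1}^{k-1}i^\theta}{k^{1+\theta}}\le\frac{\int_0^kx^\theta dx}{k^{1+\theta}}=\frac1{1+\theta}. \tag{4}$$

**Two weights on paths.** Consider a path $\pi=(v_0,\dots,v_t)$ in $\mathcal G$, with self-edges allowed. Let $j_i$ be the rank of $v_i$ among the out-neighbours of $v_{i-1}$, listed in increasing order. Let $k_i$ be the number of those out-neighbours that are at most $v_t$. Put
$$P(\pi)=\prod_{i=1}^t\frac1{k_i},\qquad Q(\pi)=\prod_{i=1}^tq(j_i).$$
The $\tau$-walk stays at $\tau$ once it arrives, so
$$\sum_{v\le\tau}\mathbb P(T(v,\tau)\le t)=\sum_\pi P(\pi).$$
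Let $\gamma=e^{-u^2/2}$. We cover the paths by three classes.

*Paths with $P(\pi)<d^{-t}$.* The in-degree bound allows at most $nd^t$ paths in total. This class contributes at most $n$.

*Paths with $P(\pi)\le\gamma nQ(\pi)$.* A path is determined by its start and its ranks, so $\sum_\pi Q(\pi)\le n$. This class contributes at most $\gamma n^2$.

*All other paths.* Since $d^{1/L}=e$, each of these satisfies
$$1\le\frac{P(\pi)}{\gamma nQ(\pi)}\big(d^tP(\pi)\big)^{1/L}=\frac{(eZ)^t}{\gamma n}\prod_{i=1}^t\Big(\frac{g(j_i)}{k_i}\Big)^\alpha .$$
Raise this to the power $\theta=u/\sqrt t$, multiply by $P(\pi)$, and sum over the paths of this class with given endpoints $v,\tau$. The resulting sum is at most the corresponding expectation over all $t$-step trajectories of the $\tau$-walk from $v$, where $k_i$ counts the available edges at step $i$.

Given the past of that walk, $j_i$ is uniform on $\{1,\dots,k_i\}$. Applying (4) at each step bounds the contribution of the pair $v,\tau$ by
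$$\Big(\frac{Z^t}{\gamma n}\Big)^\theta\Big(\frac{e^\theta}{1+\theta}\Big)^t\le\exp\big(-\theta u\sqrt t+t\theta^2/2\big)=\gamma .$$
Here we used (1) and $\theta-\ln(1+\theta)\le\theta^2/2$.

Adding the three contributions and dividing by the number of pairs, $n(n+1)/2$, proves the proposition. ∎

## B. Proof of Proposition 6.1

**In-degrees.** In (3), we have $a+j-a'\le\Lambda$. By (2), one source cell sends each node of the target cell at most
$$\lceil w_aw_j/w_{a'}\rceil\le\lceil4w_0e^{\varepsilon\Lambda}\rceil\le5w_0d^{1-\varepsilon}$$
links. Given the target cell, the source load $a$ determines $j$, and hence the source cell. The in-degree is therefore at most $5(A+1)w_0d^{1-\varepsilon}+3$. This is at most $d/L^2$, because $d^\varepsilon=e^{L/\lambda}$ grows faster than any power of $L$.

**The ideal walk.** Let $\tau$ lie in site $p^*$. Call a node *far* if its site is at most $p^*-3$. Once the walker is no longer far, at most three sites remain. By Lemma 3.1 and Proposition 5.1, it then reaches $\tau$ in $O(\ln\sigma)=O(L\lambda^2)$ expected steps.

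At a far node, all $w_0$ links of index $0$ exist and are available, and at most five out-edges are not links. The *ideal walk* follows a uniformly random available link at each step, and stops when it is no longer far. It can be coupled with the $\tau$-walk so that they agree for $m$ steps, or until it stops, with probability at least $1-5m/w_0$.

**Claim.** *From a node of phase $0$ and load $0$, the ideal walk stops within $h+c$ steps with probability at least $1-2L^{-6}$.*

*Proof of the claim.* Let $(p_\ell,\ell,a_\ell)$ be the cell after $\ell$ steps, and let $j_\ell$ be the index of the link taken from it. Put $r_\ell=p^*-3-p_\ell$, so that the walk stops when $r_\ell<0$. For $\ell<h$, put $m_\ell=\lfloor r_\ell/s_\ell\rfloor$. Links of index at most $m_\ell$ lead to sites before $p^*$. An available link of larger index leads to site $p^*$ and stops the walk.

Say that an *overflow* occurs at time $\ell<h$ if the walk has not stopped and
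$$(a_\ell-\Lambda)_++m_\ell>A .$$
Let $X_0=0$. For $0\le\ell<h$, let $X_{\ell+1}=(m_\ell-j_\ell)_+$ if the walk has neither stopped nor overflowed by time $\ell$, and let $X_{\ell+1}=0$ otherwise.

In the former case, for each $j\le m_\ell$, all $w_j$ links of index $j$ exist and are available. By (2), for every integer $i\ge1$,
$$\mathbb P(X_{\ell+1}\ge i\mid\text{past})\le\frac{\sum_{0\le j\le m_\ell-i}w_j}{\sum_{0\le j\le m_\ell}w_j}\le e^{-\varepsilon i}. \tag{5}$$
In both cases, then, $\varepsilon X_{\ell+1}$ is conditionally dominated by a standard exponential variable. Writing $Y_\ell=\varepsilon X_\ell-1-2\varepsilon$ and using $\varepsilon\le1/2$, we get
$$\mathbb E\big[e^{\varepsilon Y_\ell}\mid\text{past}\big]\le\frac{e^{-\varepsilon-2\varepsilon^2}}{1-\varepsilon}\le1 .$$
Each sum $Y_k+\dots+Y_\ell$ therefore exceeds $10\lambda^2$ with probability at most $e^{-10\lambda}=L^{-10}$. There are at most $h^2\le L^4$ such sums with $0\le k\le\ell<h$. Also, (5) gives $\mathbb P(X_h\ge2c)\le e^{-2\varepsilon c}\le L^{-6}$. So with probability at least $1-2L^{-6}$,
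$$\sum_{i=k}^\ell Y_i\le10\lambda^2\quad(0\le k\le\ell<h),\qquad X_h<2c. \tag{6}$$
We show that (6) forces the walk to stop in time.

If the walk has neither stopped nor overflowed by time $\ell<h$, then
$$r_{\ell+1}=r_\ell-2-j_\ell s_\ell<(X_{\ell+1}+1)s_\ell. \tag{7}$$
Suppose that a first overflow occurs at time $\ell$. By (7) and $r_0<b^h$, we have $m_i\le b(X_i+1)$ for all $i\le\ell$. Since $\varepsilon\Lambda\ge(1-2\varepsilon)L\ge(1+3\varepsilon)b$, this gives
$$m_i-\Lambda\le(b/\varepsilon)\,Y_i\qquad(i\le\ell).$$
The quantities $y_i=(a_i-\Lambda)_+$ satisfy $y_0=0$ and $y_{i+1}=(y_i+j_i-\Lambda)_+$. By induction,
$$y_\ell=\max_{0\le k\le\ell}\ \sum_{i=k}^{\ell-1}(j_i-\Lambda).$$
As the walk has not stopped, $j_i\le m_i$ for $i<\ell$. Hence, by (6),
$$y_\ell+m_\ell\le\Lambda+\max_{0\le k\le\ell}\sum_{i=k}^\ell(m_i-\Lambda)\le L\lambda+10L\lambda^3\le A .$$
This contradicts the overflow, so none occurs.

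If the walk is still running at time $h$, then (7) and $s_{h-1}=1$ give $r_h\le X_h<2c$. Each of the next $c$ steps advances two sites, so the walk stops by time $h+c$. This proves the claim.

**Arbitrary starts.** Within $2(h+c)$ steps from any node, the ideal walk either stops or passes through the phases $h,\dots,h+c-1$ in succession. Each of these phases replaces the load $a$ by $(a-\Lambda)_+$. Since $c\Lambda\ge A$, the walk then has phase $0$ and load $0$, and the claim applies.

By the coupling, the $\tau$-walk from any node ceases to be far within $3(h+c)$ steps with probability at least $1/2$. By the Markov property, this takes at most $6(h+c)$ expected steps. Hence $\mathbb E\,T(v,\tau)=O(h)$.

**The first node.** Node $0$ has phase $0$ and load $0$. The $\tau$-walk from it is still far after $h+c$ steps with probability at most $2L^{-6}+5(h+c)/w_0\le L^{-2}$. Therefore
$$\mathbb E\,(T(0,\tau)-h)_+\le c+6(h+c)L^{-2}+O(L\lambda^2)=O(L\lambda^2).\qquad∎$$

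## C. Proof of Theorem 6.3

For $3\le d<d_0$, the theorem follows from Proposition 5.1 by taking $C$ large. Let $d\ge d_0$. The in-degree bound was checked in Section 6.3.

Write $\chi_k$ for the expected time from the first node of $\mathcal G_k$ to its last, and put $\delta_k=5(\chi_k+6)/M$. Blocks, gates, interiors and exits of $\mathcal G_{k+1}$ always refer to its outermost level.

**Step 1: the blocks simulate the seed.** Let $v$ be a gate or exit node of $B_x$, and let $\tau\ge v$ lie in $B_y$ but not in its gate. Let $U$ be the time the $\tau$-walk from $v$ takes to reach $B_y$, and let $S$ be the number of blocks it visits before $B_y$. We claim that
$$S\text{ is stochastically dominated by }T_{\mathcal K}(x,y),\qquad U\ge S,\qquad \mathbb E(U-S)\le\delta_k\,\mathbb ES. \tag{8}$$

A block $B_{x'}$ with $x'<y$ can be left only from a gate or exit node. Each such node has exactly $M$ available edges into $B_{x''}$ for every out-neighbour $x''$ of $x'$ in $\mathcal K$ with $x'<x''\le y$. No other available edge leaves the block. The sequence of blocks visited thus has the law of the $y$-walk in $\mathcal K$ with repetitions deleted. This proves the first assertion.

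Each visit to a block before $B_y$ starts at a gate or exit node. Every such node has at least $M$ available edges leaving the block, and at most five inside it. So the visit lasts one step, except with probability at most $5/M$. In the exceptional case, the further expected time is at most $2$ in the gate, $\chi_k+2$ in the interior and $2$ at the exit. Summing over blocks, weighted by the probability of visiting them, proves the rest of (8).

By Lemma 3.1 and Proposition 5.1, a walker also spends only $O(\ln M)=O(\lambda)$ expected steps in any one gate, whatever its sink.

**Step 2: crossing and climbing.** The last block $B_\omega$ has a one-node interior. By (8) and Proposition 6.2(2), the expected time from any gate or exit node of $\mathcal G_{k+1}$ to its last node is at most
$$(1+\delta_k)\,O(\lambda^5)+O(\lambda)\le\chi_k/2+O(\lambda^5),$$
where we used $\lambda^5=o(M)$. Since $\chi_0=0$, induction gives, uniformly in $k$,
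$$\chi_k=O(\lambda^5),\qquad \delta_k=O(\lambda^5/L). \tag{9}$$

Let $R_k$ be the largest expected time from a node of $\mathcal G_k$ to its last node. A walker starting in an interior of $\mathcal G_{k+1}$ reaches the following exit in at most $R_k+2$ expected steps. Hence $R_{k+1}\le R_k+O(\lambda^5)$, and
$$R_k=O(k\lambda^5). \tag{10}$$

**Step 3: one level of descent.** For a node $\tau$ of $\mathcal G_{k+1}$, let $\hat\tau$ be the first node of the interior containing $\tau$ if there is one, and let $\hat\tau=\tau$ otherwise. We need two estimates.

*(a) From any gate or exit node $v\le\tau$, the $\tau$-walk reaches $\hat\tau$ in $O(L\lambda^5)$ expected steps.*

If $\tau$ is not in a gate, this follows from (8), (9) and Proposition 6.2(3). Suppose that $\tau$ is in the gate of $B_y$. If $v$ precedes $B_y$, apply Lemma 3.1 to $B_0\cup\dots\cup B_{y-1}$, whose last node is an exit. By the case just proved, the walker enters the gate of $B_y$ in $O(L\lambda^5)$ expected steps. Once in that gate, it needs $O(\lambda)$ more.

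*(b) Let $\tau$ be in the interior of $B_y$ for a core node $y$. The time $V$ that the $\tau$-walk takes from the first node of $\mathcal G_{k+1}$ to $\hat\tau$ satisfies $\mathbb E(V-h)_+=O(L\lambda^2)$.*

Indeed, by (8), (9) and Proposition 6.2(1),
$$\mathbb E(V-h)_+\le\mathbb E(S-h)_++\delta_k\,\mathbb ES+O(\lambda)=O(L\lambda^2)+O(\lambda^9)=O(L\lambda^2).$$

**Step 4: all levels.** Define
$$D_k=\max_\tau\ \mathbb E\,(T_{\mathcal G_k}(0,\tau)-kh)_+,\qquad E_k=\max_{v\le\tau}\ \mathbb E\,(T_{\mathcal G_k}(v,\tau)-kh)_+ .$$
Then $D_0=E_0=0$. Use (b) when $\tau$ is in the interior of $B_y$ for a core node $y$. For every other $\tau$ we have $\hat\tau=\tau$, and (a) applies. This gives
$$D_{k+1}\le\max\{D_k+O(L\lambda^2),\ O(L\lambda^5)\}.$$

For a general pair, either $v$ and $\tau$ share an interior, or the walk has up to three stages. It leaves the interior containing $v$, travels to $\hat\tau$, and descends to $\tau$. Therefore
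$$E_{k+1}\le\max\{E_k,\ R_k+O(L\lambda^5)+D_k\}.$$
Together with (10), these recurrences yield
$$D_k\le E_k=O(kL\lambda^2+L\lambda^5). \tag{11}$$

**Step 5: the infinite graph.** Let $\tau=n-1$ lie in the piece $\mathcal G_k$ of $\mathcal Z_d$. By (9) and (10), a walker starting in an earlier piece reaches the first node of $\mathcal G_k$ in $O(k\lambda^5)$ expected steps. By (11), every $v\le\tau$ thus satisfies
$$\mathbb E\,(T(v,\tau)-kh)_+=O(kh/\lambda^2+L\lambda^5).$$
Markov's inequality gives
$$t_{\rm mix}(\mathcal Z_d[n])\le\big(1+O(\lambda^{-2})\big)kh+O(L\lambda^5).$$

Each $\mathcal G_{i+1}$ contains at least $b^h$ copies of $\mathcal G_i$. Hence $n\ge b^{h(k-1)}$, that is, $kh\le h+\ln n/\ln b$. Finally, $h=O(L\lambda^4)$ and $\ln b=\lambda-O(1/\lambda)$, so
$$t_{\rm mix}(\mathcal Z_d[n])\le\big(1+O(\lambda^{-2})\big)\frac{\ln n}{\lambda}+O(L\lambda^5).\qquad∎$$
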